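# Token Reordering for Multiresolution Self-Attention, Optimal up to Polylogarithmic Factors on Every Input

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiresolution attention replaces an $n\times n$ attention matrix by a short sum of constant dyadic squares. How short the sum can be depends on the order of the queries and keys. We show that a nearly best order can be found for every matrix. Suppose some unknown reordering allows $m$ squares with Frobenius error $\varepsilon$. Given the matrix, $m$ and $\varepsilon$, a randomized polynomial-time algorithm finds a reordering and $O(m\log^2 n)$ squares with error $O(\varepsilon\log^{3/2}n)$. Nothing is assumed about locality, head dimension or temperature. For entrywise $\ell_1$ error and $m\ge n$, a second algorithm loses $O(\log^5 n)$ in both size and error and does not form the matrix. It makes $O(\log n)$ calls to an inner-product threshold search, and its remaining expected work is $\tilde O(md/\eta)$ for head dimension $d$ and benchmark relative error $\eta$. Both algorithms rest on a theorem that separates the cost of the query order from that of the key order. The square shape matters: if the benchmark may use dyadic rectangles, the best budget for exact representation is NP-hard to approximate within $n^{1/2-\delta}$.

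## 1. Introduction

Self-attention (Vaswani et al., 2017) compares each of $n$ queries with each of $n$ keys. Efficient variants avoid this quadratic work by replacing the attention matrix with a structured one. Some structures, such as rank or the number of nonzero entries, are unaffected by permuting the tokens. Block structure is affected: the same matrix may consist of three blocks in one order and need almost $n^2$ in another.

**MRA and reordering.** Zeng et al. (2022) approximate attention by multiresolution analysis (MRA), using constant square blocks at dyadic scales. Their error bound needs nearby tokens to be similar. When this fails, they suggest permuting the queries and keys, for example by locality-sensitive hashing. They give no guarantee for this step, and it is a difficult one. There are $(n!)^2$ pairs of orders, the value of a query order appears to depend on the key order, and each order must serve all scales at once.

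**Contributions.** We ask whether the multiresolution structure of an unordered matrix can be found whenever it exists. Up to polylogarithmic factors, it can.

1. **Decoupling (Theorem 3.3).** Up to logarithmic factors and the price of one block, the best penalized error for a pair of orders is a query term plus a key term. Each term is an explicit sum of clustering costs.
2. **Near-optimal reordering (Theorem 4.2).** Suppose some pair of orders allows $m$ blocks with entrywise $\ell_p$ error $\varepsilon$, where $1\le p\le2$. From the full matrix, we find in randomized polynomial time orders and $O(m\log^2n)$ blocks with error $O(\varepsilon\log^{1+1/p}n)$. The error drops to $O_\delta(\varepsilon)$ if the output may use $O_\delta(mn^\delta)$ contiguous rectangles (Theorem 4.4).
3. **Avoiding the matrix (Theorem 4.5).** For $p=1$ and $m\ge n$, we obtain $O(\log^5n)$ losses from $O(\log n)$ threshold searches. The remaining work is nearly linear in $m$ at fixed relative error and head dimension.
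4. **Hardness for rectangles (Theorem 5.1).** Against a benchmark of dyadic rectangles, even a factor $n^{1/2-\delta}$ in the budget is NP-hard to achieve, already when the optimal error is zero.

To our knowledge, these are the first approximation guarantees against all reorderings for adaptive multiresolution approximation. The paper is theoretical and reports no experiments.

## 2. Preliminaries: Self-attention and Reordering

### 2.1 Self-attention

For $Q,K,V\in\mathbb R^{n\times d}$, let $A=\exp(QK^T)$, with the exponential taken entrywise. Self-attention normalizes the rows of $A$ and multiplies by $V$. Except in §4.4 and §5, $A$ may be any real matrix, so normalized and masked attention are both covered.

**Related work on reordering.** Reformer (Kitaev et al., 2020) sorts tokens by hashing, and Wang et al. (2025) permute keys to improve block sparsity. Daras et al. (2020) prove that finding the best balanced block-diagonal approximation of attention is NP-hard, and leave its approximability open. Pitsianis et al. (2017) formulate an optimal ordering problem for dense patches and approach it by hierarchical clustering. Gavish and Coifman (2012) organize rows and columns into trees and compress in a tensor Haar basis. Amsel et al. (2026, §4.1.4) ask for quasi-optimal partitions for hierarchical low-rank matrices. We treat constant blocks, and do not settle the block-diagonal or low-rank questions.

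The closest guarantees are for co-clustering. Clustering rows and columns separately approximates the best single grid of constant blocks (Anagnostopoulos et al., 2008; Puolamäki et al., 2008; Jegelka et al., 2009). We borrow their triangle-inequality argument. A single grid, however, pays for every pair of clusters. It needs $n^2$ cells to represent the identity matrix, where MRA needs $n$ blocks. Here the budget counts only the blocks that are used, the blocks occur at all scales, and the clusters must be nested and of exactly prescribed sizes.

### 2.2 Multiresolution approximation

Let $n=2^L$ with $L\ge1$, and fix $p\in[1,2]$. The norm $\|\cdot\|_p$ is entrywise, so $p=2$ gives the Frobenius norm. A *scale* is a power of two $s\le n$. An order $\sigma$ of $[n]$ defines a partition $P_s(\sigma)$ into consecutive intervals of length $s$.

Given a row order $\sigma$ and a column order $\tau$, a *block* of scale $s$ is a set $I\times J$ with $I\in P_s(\sigma)$ and $J\in P_s(\tau)$. An *$m$-block matrix* is a linear combination of at most $m$ block indicators, which may overlap. These indicators form the frame of Zeng et al. (2022). By prefix sums, any combination of $m$ contiguous rectangles can be applied to $V$ in time $O((n+m)d)$.

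We call $A$ **$(m,\varepsilon)$-compressible** if, for some pair of orders, an $m$-block matrix $M$ satisfies $\|A-M\|_p\le\varepsilon$.

Running times count real operations, including powers, exponentials, logarithms and floors. The notation $\tilde O$ hides powers of $\log n$.

**Remark 2.1.** No rule that orders the keys from $K$ alone can be competitive. Let the keys be the points of $\{0,1\}^L$, and fix any order on them. For some coordinate $t$, at least $n/(2L)$ of the pairs in $P_2$ differ in coordinate $t$. Let every query be the $t$-th unit vector. Sorting the keys by coordinate $t$ makes $A$ a 3-block matrix. In the fixed order, there are at least $n^2/(2L)$ disjoint pairs of entries with values $1$ and $e$ that only blocks of scale 1 can distinguish. So even $n^2/(4L)$ blocks leave $\ell_1$ error at least $n^2/(4L)$.

## 3. MRA View of Reordering

Charge a price $\lambda>0$ for each block, and define
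$$
\Phi(\sigma,\tau)=\min\big\{\|A-M\|_p^p+\lambda m:\ m\ge0,\ M\text{ is an }m\text{-block matrix for }(\sigma,\tau)\big\}.
$$
A block of scale $s$ has $s^2$ entries. It is therefore worth its price when its coefficient is roughly at least
$$
\theta_s=(\lambda/s^2)^{1/p}.
$$

**When are two tokens similar?** At scale $s$, differences larger than $\theta_s$ should all count equally, because finer blocks can repair them. Put
$$
\|X\|_{p,\theta}=\Big(\sum_{i,j}\min(|X_{ij}|,\theta)^p\Big)^{1/p},
$$
and use the same notation for vectors. This quantity satisfies the triangle inequality. It gives pseudometrics on the rows and on the columns,
$$
\rho_s(i,i')=\|A_{i,\cdot}-A_{i',\cdot}\|_{p,\theta_s},\qquad
\rho'_s(j,j')=\|A_{\cdot,j}-A_{\cdot,j'}\|_{p,\theta_s}.
$$
Both are nonincreasing in $s$, and neither depends on an order. For a pseudometric $\rho$ and a partition $P$, let
$$
\operatorname{cost}_\rho(P)=\sum_{I\in P}\frac1{|I|}\sum_{i,i'\in I}\rho(i,i')^p .
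$$

**Lemma 3.1.** *For all orders and every scale $s\ge2$, both $\operatorname{cost}_{\rho_s}(P_s(\sigma))$ and $\operatorname{cost}_{\rho'_s}(P_s(\tau))$ are at most $4\Phi(\sigma,\tau)$.*

**From clusters back to blocks.** A *pyramid* consists of sets $S_s\subseteq[n]$ with $|S_s|=n/s$, one for each scale, and two-to-one maps $\phi_s:S_{s/2}\to S_s$. The sets need not be nested. The maps form a complete binary tree with leaves $S_1=[n]$, and listing the leaves gives an order. A random pyramid is *fair* if $\Pr(i\in S_s)=1/s$ for all $i$ and $s$. The weight of a row pyramid at scale $s$ is
$$
w_s=\frac s2\sum_{r\in S_{s/2}}\rho_s(r,\phi_s r)^p .
$$
Primes denote the same objects for columns.

Given a row pyramid and a column pyramid, let $H_s$ be the matrix equal to $A_{rc}$ on the block descending from $(r,c)\in S_s\times S'_s$. Since $H_1=A$,
$$
A=H_n+\sum_{s\ge2}(H_{s/2}-H_s).
$$
The term $H_{s/2}-H_s$ is constant on blocks of scale $s/2$, with coefficients
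$$
\alpha_{rc}=A_{rc}-A_{\phi_sr,\,\phi'_sc},\qquad (r,c)\in S_{s/2}\times S'_{s/2}. \tag{1}
$$
Define $\hat A$ by keeping $H_n$ and the coefficients with $|\alpha_{rc}|\ge\theta_s$. This is hard thresholding of a Laplacian pyramid (Burt and Adelson, 1983), with sampled entries in place of averages.

**Lemma 3.2.** *Let $X=\sum_{s\ge2}\|H_{s/2}-H_s\|_{p,\theta_s}^p$. Then $\hat A$ has at most $1+4X/\lambda$ blocks, and $\|A-\hat A\|_p^p\le L^{p-1}X$. If the two pyramids are fair and independent, then*
$$
\mathbb EX\le2\sum_{s\ge2}\mathbb E(w_s+w'_s).
$$

**Theorem 3.3 (Decoupling).** *For every matrix, every $\lambda>0$ and all orders, the quantity*
$$
\Psi(\sigma,\tau)=\sum_{s\ge2}\operatorname{cost}_{\rho_s}(P_s(\sigma))+\sum_{s\ge2}\operatorname{cost}_{\rho'_s}(P_s(\tau))
$$
*satisfies*
$$
\frac{\Psi(\sigma,\tau)}{8L}\le\Phi(\sigma,\tau)\le\lambda+10L\,\Psi(\sigma,\tau).
$$

Thus the queries can be ordered without knowing the key order or which blocks will be used.

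## 4. A Near-Optimal Reordering Scheme

Suppose that $A$ is $(m,\varepsilon)$-compressible, with $m\ge1$ and $\varepsilon>0$, and set $\lambda=\varepsilon^p/m$. By Lemma 3.1, for every scale $s\ge2$ there is a partition $P_s^*$ into parts of size $s$ with
$$
\operatorname{cost}_{\rho_s}(P_s^*)\le8\varepsilon^p. \tag{2}
$$
The same holds for columns. This is all that we use about the unknown orders.

### 4.1 Can we solve one scale?

Let $\mu$ be counting measure on $[n]$. For $|S|=n/s$, let $\mu_S$ put mass $s$ on each element of $S$. For measures of equal mass, let $W_\rho$ be the $p$-Wasserstein distance, so that $W_\rho^p$ is the least total $\rho^p$-cost of a transport plan.

**Lemma 4.1.** *Given a pseudometric $\rho$ on $[n]$ and a scale $s\ge2$, one can sample in polynomial time a set $S$ of size $n/s$ such that $\Pr(i\in S)=1/s$ for every $i$ and*
$$
\mathbb E\,W_\rho(\mu,\mu_S)^p\le O(L)\cdot\min_P\operatorname{cost}_\rho(P).
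$$
*The minimum is over partitions into parts of size $s$.*

For $p=1$, it suffices to embed the points in a random tree and take every $s$-th point. For $p>1$, tree embeddings do not preserve $p$-th powers of distances. We instead use a tree to choose a flow between clusters, and then realize that flow by moves of at most two edges.

### 4.2 How do we combine the scales?

Optimal partitions at different scales need not be nested. However, each sample from Lemma 4.1 is close to $\mu$, so consecutive samples are close to each other.

**Algorithm 1: Constructing the orders and $\hat A$**

1. Put $S_1=[n]$. For each scale $s\ge2$, draw $S_s$ by Lemma 4.1 with $\rho=\rho_s$.
2. Choose each two-to-one map $\phi_s$ to minimize $w_s$, by minimum-cost matching.
3. Repeat these steps independently for the columns.
4. Output the two leaf orders and the thresholded matrix $\hat A$.

**Theorem 4.2 (Main theorem).** *Let $1\le p\le2$. Given $A$, $m$ and $\varepsilon$, Algorithm 1 runs in time polynomial in $n$. If $A$ is $(m,\varepsilon)$-compressible, then with probability at least $0.9$ the output has $O(m\log^2n)$ blocks and*
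$$
\|A-\hat A\|_p=O\big(\varepsilon\log^{1+1/p}n\big).
$$
*The implied constants are absolute.*

The output lies in the same frame as the benchmark, with no padding or repeated tokens. Exact representation is also covered. If $A$ is an $m$-block matrix in some orders, take $\varepsilon$ so small that $\theta_2$ is below every nonzero difference of entries. Then $\hat A=A$.

**Remark 4.3.** Two variants follow directly.

*Haar basis.* A 2D Haar function with square support is a combination of at most four blocks, and a block is a combination of at most $3L+1$ such functions. So the theorem also holds for the number of Haar coefficients, with budget $O(m\log^3n)$.

*One common order.* If the benchmark uses the same order for rows and columns, the output can do so too. It then has $O(mL^{p+2})$ blocks and error $O(\varepsilon L^{2+1/p})$; see §A.3.

### 4.3 Can the error factor be constant?

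It can, if the output clusters may have unequal sizes and the budget is larger. The benchmark is unchanged.

**Theorem 4.4.** *Fix $\delta>0$. Given an $(m,\varepsilon)$-compressible matrix $A$, together with $m$ and $\varepsilon$, a randomized polynomial-time algorithm finds, with probability at least $0.9$, orders and a linear combination $\hat A$ of $O_\delta(mn^\delta)$ contiguous rectangles with $\|A-\hat A\|_p=O_\delta(\varepsilon)$.*

### 4.4 Can we avoid forming $A$?

Now let $A=\exp(QK^T)$ and $p=1$. A *threshold search* takes lists of at most $n$ queries and $n$ keys, with a real offset attached to each list entry. It reports all pairs whose inner product is at least the sum of their offsets.

At scale $s$, draw independent tests $(j_t,U_t)$ for $1\le t\le\lfloor n/s^2\rfloor$, with $j_t$ uniform in $[n]$ and $U_t$ uniform in $[0,\theta_s)$. Give row $i$ the string
$$
h_t(i)=\big\lfloor(A_{ij_t}+U_t)/\theta_s\big\rfloor . \tag{3}
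$$
Sort these strings, and take every $s$-th row from a random offset. This replaces Lemma 4.1. One threshold search finds all the nonzero symbols.

Sorting by hashes resembles the shingle ordering of Chierichetti et al. (2009), and the use of random trees for transport goes back to Charikar (2002). Zharkov et al. (2026) also use a search oracle to sample attention entries, with the aim of estimating outputs.

**Theorem 4.5.** *Let $p=1$ and $m\ge n$. Let $A=\exp(QK^T)$ be $(m,\varepsilon)$-compressible, with $\eta=\varepsilon/\|A\|_1\le1$. Given $Q,K,m,\varepsilon$, one can compute orders and a matrix $\hat A$ that, with probability at least $0.9$, has $O(m\log^5n)$ blocks and satisfies $\|A-\hat A\|_1=O(\varepsilon\log^5n)$. Either of the following suffices.*

*(a) $O(\log n)$ threshold searches of expected total output $O(m\log n/\eta)$, and expected additional time $\tilde O(md/\eta)$.*

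*(b) Expected time $\tilde O(\kappa md/\eta)$ and no searches, given a bound $a\ge\max_{ij}A_{ij}$. Here $\kappa=an^2/\|A\|_1$.*

Row-normalized attention has the same form with one more coordinate, provided the normalizers are supplied. Relative errors of $O(\eta)$ in the normalizing factors change that matrix by $O(\varepsilon)$ in $\ell_1$. The guarantee transfers to all value matrices at once, because
$$
\sum_i\|(\hat AV-AV)_i\|\le\|\hat A-A\|_1\max_j\|V_j\|.
$$

Part (a) is a reduction and does not give subquadratic time on all inputs. Threshold search includes the maximum inner product decision problem, which is conditionally hard (Chen, 2018).

## 5. Why Squares?

It is natural to enlarge the frame to all *dyadic rectangles* $I\times J$, where $I$ and $J$ may have different scales. A region can then be compressed by grouping its rows or by grouping its columns. These choices can encode a satisfiability problem.

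**Theorem 5.1.** *Fix $\delta\in(0,1/2)$. The input is an integer $m$ and rational matrices $Q,K$ with $d\le n^\delta$ and all logits in $[0,1]$. It is NP-hard to distinguish the following cases for $A=\exp(QK^T)$.*

*(i) For some orders, $A$ is exactly a linear combination of at most $m$ disjoint dyadic rectangles.*

*(ii) For all orders, every linear combination of at most $mn^{1/2-\delta}$ contiguous rectangles differs from $A$ by more than $1/(4n)$ in some entry.*

The error in case (i) is zero, so allowing a multiplicative loss in the error does not help.

The same hardness holds for the number of nonzero coefficients in the tensor Haar basis. Each tensor Haar function combines at most four rectangles, and each dyadic rectangle combines at most $(L+1)^2$ such functions. The two standard 2D Haar bases therefore behave very differently under reordering. The square-supported basis admits a polylogarithmic approximation, while the tensor basis is hard within a polynomial factor.

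## 6. Conclusion

If any ordering of the tokens makes an attention matrix compressible in dyadic squares, an ordering that is as good up to polylogarithmic factors can be found in polynomial time. The relevant notion of similarity compares attention rows or columns, with differences truncated at a level set by the scale.

Several questions remain. We do not know whether polynomial time allows a constant error factor together with a polylogarithmic budget factor. The algorithm that avoids forming $A$ is proved only for $\ell_1$ error. Our approximations also use all scales and sampled entries, so the guarantees do not cover the two-resolution, mean-pooled implementation of Zeng et al. (2022).

## A. Appendix: Analysis

We repeatedly use $(x+y)^p\le2(x^p+y^p)$ for $x,y\ge0$.

### A.1 Decoupling

**Proof of Lemma 3.1.** Let the $m$-block matrix $M$ attain $\Phi=\Phi(\sigma,\tau)$. Let $M'$ be the sum of its terms of scale at least $s$. The matrices $M$ and $M'$ differ in at most $ms^2$ entries. Hence
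$$
\|A-M'\|_{p,\theta_s}^p\le\|A-M\|_p^p+ms^2\theta_s^p=\Phi .
$$
Put $e_i=\|A_{i,\cdot}-M'_{i,\cdot}\|_{p,\theta_s}$. If $i$ and $i'$ lie in the same part of $P_s(\sigma)$, their rows in $M'$ agree, so $\rho_s(i,i')\le e_i+e_{i'}$. Summing gives
$$
\operatorname{cost}_{\rho_s}(P_s(\sigma))\le4\sum_ie_i^p\le4\Phi.
$$
Columns are symmetric. ∎

**Proof of Lemma 3.2.** The summand of $X$ at scale $s$ is
$$
X_s=(s/2)^2\sum_{r\in S_{s/2}}\sum_{c\in S'_{s/2}}\min(|\alpha_{rc}|,\theta_s)^p .
$$
Each kept coefficient contributes $(s/2)^2\theta_s^p=\lambda/4$, which bounds the number of blocks. The discarded part of $H_{s/2}-H_s$ has norm at most $X_s^{1/p}$. By Hölder's inequality,
$$
\|A-\hat A\|_p\le\sum_sX_s^{1/p}\le L^{1-1/p}X^{1/p}.
$$

For the expectation, write
$$
\alpha_{rc}=(A_{rc}-A_{\phi_sr,c})+(A_{\phi_sr,c}-A_{\phi_sr,\phi'_sc}).
$$
Then $X_s\le2(Y+Y')$, where $Y$ and $Y'$ are defined like $X_s$ from the first and second differences.

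Condition on the row pyramid. Each column lies in $S'_{s/2}$ with probability $2/s$, so the conditional mean of $Y$ is $w_s$.

Now condition on the column pyramid instead. Each row lies in $S_s$ with probability $1/s$, and then it occurs exactly twice as $\phi_sr$. So the conditional mean of $Y'$ is $w'_s$. ∎

**Proof of Theorem 3.3.** The lower bound is Lemma 3.1, summed over $2L$ terms.

For the upper bound, choose independently a uniform representative of every interval in every $P_s(\sigma)$. Map it to the representative of the parent interval. This is a fair pyramid whose descendant sets are the intervals of $\sigma$. Moreover,
$$
\mathbb Ew_s=\frac s2\sum_{I\in P_s(\sigma)}\frac1{(s/2)s}\sum_{i,i'\in I}\rho_s(i,i')^p=\operatorname{cost}_{\rho_s}(P_s(\sigma)).
$$
Do the same independently for $\tau$. Lemma 3.2 gives $\mathbb EX\le2\Psi$ and $\Phi\le\lambda+(4+L^{p-1})X$. Take expectations and use $2(4+L)\le10L$. ∎

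### A.2 One scale

The first tool is systematic sampling (Madow and Madow, 1944) along a tree. For an integer $N\ge0$ with remainder $r$ modulo $s$, put
$$
\psi(N)=2r(s-r)/s.
$$
Note that $\psi(N)\le2|g|$ for every integer $g\equiv N\pmod s$.

**Lemma A.1.** *Place points on the vertices of a rooted tree with edge lengths $\ell_e\ge0$, and suppose that $s$ divides their number. List the points in preorder, and let $S$ contain every $s$-th point from a uniform random offset. Let $N_e$ be the number of points below the edge $e$, and put*
$$
f_e=N_e-s\,|\{i\in S:\ i\text{ lies below }e\}|.
$$
*Then each point lies in $S$ with probability $1/s$. Also $|f_e|<s$ and $\mathbb E|f_e|=\psi(N_e)$. For every partition $P$ of the points into parts of size $s$,*
$$
\sum_e\ell_e\psi(N_e)\le\sum_{I\in P}\frac1s\sum_{i,i'\in I}\operatorname{dist}(i,i').
$$

The numbers $f_e$ form the upward flow that carries $\mu$ to $\mu_S$. The optimal transport cost for the tree distance is $\sum_e\ell_e|f_e|$.

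**Proof.** The points below $e$ are consecutive in the list. If $N_e$ has remainder $r$, then $f_e=r-s$ with probability $r/s$, and $f_e=r$ otherwise. This proves the first claims.

Splitting an interval into two and applying the triangle inequality shows that $\psi(N+N')\le\psi(N)+\psi(N')$. If a part $I$ has $x_I$ points below $e$, then $e$ separates $2x_I(s-x_I)=s\psi(x_I)$ ordered pairs in $I$. Multiply the inequality $\psi(N_e)\le\sum_I\psi(x_I)$ by $\ell_e$, and sum over $e$. ∎

The second tool is a greedy choice of balls, in the manner of Mettu and Plaxton (2003).

**Lemma A.2.** *Let $\rho$ be a pseudometric on $[n]$ and let $s\ge2$ be a scale. Let $C$ be the least cost of a partition into parts of size $s$. In polynomial time one can choose centers at positive mutual distances, and assign each point $i$ to a center $z(i)$, so that every cluster has at least $s/2$ points and*
$$
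G:=\sum_i\rho(i,z(i))^p\le8C .
$$
*Points at distance zero lie in the same cluster.*

**Proof.** Let $r(i)$ be the least radius for which the closed ball about $i$ contains at least $s/2$ points. In a part of size $s$ containing $i$, at least half of the points are at distance at least $r(i)$ from $i$. Thus $\sum_ir(i)^p\le2C$.

Scan the points in nondecreasing order of $r(i)$. Make $i$ a center if every earlier center is farther than $2r(i)$ from it. Assign each point to its nearest center, breaking ties by a fixed order of the centers. Then $\rho(i,z(i))\le2r(i)$, which bounds $G$.

Distinct centers satisfy $\rho(z,z')>2\max(r(z),r(z'))$. So the whole ball of radius $r(z)$ about $z$ is assigned to $z$. ∎

We also use the theorem of Fakcharoenphol, Rao and Talwar (2004). For any metric on at most $n$ points, one can sample in polynomial time a tree containing those points, in which no distance decreases and each distance grows by a factor $O(\log n)$ in expectation.

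**Proof of Lemma 4.1.** Apply Lemma A.2, and keep its notation. Let $V_z$ be the cluster of the center $z$.

*Step 1: find a forest.* Give the complete graph on the centers the edge lengths $\ell_{zz'}=\rho(z,z')^p$, and let $\bar\ell$ be its shortest-path metric. Place each point $i$ at $z(i)$. For an optimal partition $P$,
$$
\sum_{I\in P}\frac1s\sum_{i,i'\in I}\bar\ell(z(i),z(i'))
\le\sum_{I\in P}\frac1s\sum_{i,i'\in I}\rho(z(i),z(i'))^p\le3(2G+C)=O(C).
$$
Embed $\bar\ell$ in a random tree, and draw a preliminary sample $S^0$ by Lemma A.1. Its expected transport cost in the tree is $O(LC)$.

In the complete graph, compute a minimum-cost flow $g$ with net outflow $|V_z|-s|S^0\cap V_z|$ at each center $z$. Since tree distances dominate $\bar\ell$, the expected cost of $g$ is $O(LC)$.

We may take the support of $g$ to be a forest $F$. Indeed, the cost changes linearly when flow is pushed around a cycle in the support. So we can push in a direction that does not increase the cost until an edge disappears.

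*Step 2: sample on the forest.* Root each component of $F$, including isolated centers. Each component has zero net outflow, so its number of points is divisible by $s$. The upward flow on an edge satisfies $g_e\equiv N_e\pmod s$. Hence $\psi(N_e)\le2|g_e|$.

Apply Lemma A.1 to each component, and let $S$ be the union of the samples. It has the required size and marginals. Its flow $f$ satisfies $|f_e|<s$, and
$$
\Gamma:=\sum_{e\in F}\ell_e|f_e|\quad\text{has}\quad\mathbb E\Gamma=O(LC).
$$

*Step 3: turn the flow into short moves.* Define measures on the centers by
$$
\nu_t(z)=(1-t)|V_z|+ts|S\cap V_z|.
$$
Put $t_j=1-(2/3)^j$ and $\Delta_j=t_{j+1}-t_j=\frac13(2/3)^j$ for $j\ge0$. The flow $\Delta_jf$ carries the supply $\nu_{t_j}$ to the demand $\nu_{t_{j+1}}$. At every center, both supply and demand are at least
$$
(2/3)^{j+1}s/2=\Delta_js,
$$
which exceeds the flow on any one edge.

At each center, pair the incoming mass (its supply and inflows) with the outgoing mass (its demand and outflows). Take any flow leaving along the parent edge from the center's own supply. Put any flow arriving along the parent edge into its own demand. Both are possible by the bound above. Pair the rest arbitrarily.

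This decomposes the flow into simple paths. A path that uses an edge starts or ends at the lower endpoint of that edge. Distinct edges have distinct lower endpoints, so each path has at most two edges. Therefore
$$
W_\rho(\nu_{t_j},\nu_{t_{j+1}})^p\le2\Delta_j\Gamma .
$$
Summing the $p$-th roots over $j$, and using $\nu_{t_j}\to\nu_1$, gives $W_\rho(\nu_0,\nu_1)=O(\Gamma^{1/p})$.

*Step 4: return to the points.* We have
$$
W_\rho(\mu,\nu_0)^p\le G,\qquad W_\rho(\nu_1,\mu_S)^p\le s\sum_{i\in S}\rho(i,z(i))^p.
$$
The last sum has expectation $G$. The triangle inequality now gives $\mathbb EW_\rho(\mu,\mu_S)^p=O(LC)$. ∎

### A.3 All scales

Write $\mu_s=\mu_{S_s}$, so that $\mu_1=\mu$.

**Proof of Theorem 4.2.** In units of $s/2$, transport from $\mu_{s/2}$ to $\mu_s$ has supplies 1 and demands 2. It has an integral optimum, which is a two-to-one map. Since $\rho_s\le\rho_{s/2}$,
$$
w_s^{1/p}=W_{\rho_s}(\mu_{s/2},\mu_s)\le W_{\rho_{s/2}}(\mu_{s/2},\mu)+W_{\rho_s}(\mu,\mu_s).
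$$
Lemma 4.1 and (2) give $\mathbb Ew_s=O(L\varepsilon^p)$, and likewise for $w'_s$.

The two pyramids are fair and independent. By Lemma 3.2 and Markov's inequality, $X=O(L^2\varepsilon^p)$ with probability at least $0.9$. The same lemma then gives $O(L^2m)$ blocks and error $O(L^{1+1/p}\varepsilon)$. ∎

**One common order.** Use the pseudometrics $\bar\rho_s=(\rho_s^p+(\rho'_s)^p)^{1/p}$. When the benchmark uses one order, they satisfy (2) with 16 in place of 8. Build one pyramid for them as above, with weights $\bar w_s$ and leaf order $\sigma$. Following each leaf to its ancestor at scale $s$ gives
$$
\operatorname{cost}_{\bar\rho_s}(P_s(\sigma))^{1/p}\le2\sum_{2\le t\le s}\bar w_t^{1/p},
$$
where $t$ ranges over scales. Thus $\mathbb E\Psi(\sigma,\sigma)=O(L^{p+2}\varepsilon^p)$. The construction in the proof of Theorem 3.3, followed by Lemma 3.2 and Markov's inequality, gives the bounds in Remark 4.3.

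**Proof of Theorem 4.4.** Let $q=\min(L,\lceil2/\delta\rceil)$ and $b=2^{\lceil L/q\rceil}$, so that $b^2\le4n^\delta$. Choose scales $1=s_0<\dots<s_q=n$ with consecutive ratios at most $b$.

We define maps $g_j:[n]\to[n]$, starting from the identity $g_0$. At step $j$, apply Lemma A.2 at scale $s_j$ to the pseudometric
$$
\tilde\rho(i,i')=\rho_{s_j}(g_{j-1}(i),g_{j-1}(i')),
$$
and put $g_j(i)=g_{j-1}(z(i))$. The fibers of $g_j$ are the clusters from that lemma. They form a partition $R_j$ that coarsens $R_{j-1}$ and has parts of size at least $s_j/2$.

Let $D_j^p=\sum_i\rho_{s_j}(i,g_j(i))^p$. By Minkowski's inequality and (2),
$$
\operatorname{cost}_{\tilde\rho}(P^*_{s_j})^{1/p}\le8\varepsilon+2D_{j-1}.
$$
Lemma A.2 then gives $D_j\le D_{j-1}+8(8\varepsilon+2D_{j-1})$. Since $D_0=0$,
$$
\operatorname{cost}_{\rho_{s_j}}(R_j)^{1/p}\le2D_j=O_\delta(\varepsilon).
$$
Construct column partitions $R'_j$ in the same way. Nested partitions consist of intervals in a suitable order, and we output these orders.

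Choose independently a uniform representative of every cluster. At level $j$, let $r(i)$ and $c(l)$ be the representatives of row $i$ and column $l$. Put $H^{(j)}_{il}=A_{r(i),c(l)}$, so that $H^{(0)}=A$. Insert $A_{r(i),l}$ between $A_{il}$ and $H^{(j)}_{il}$. Since $\sum_i\mathbb E\,h(r(i))=\sum_ih(i)$ for every function $h$,
$$
\mathbb E\|A-H^{(j)}\|_{p,\theta_{s_j}}^p\le2\operatorname{cost}_{\rho_{s_j}}(R_j)+2\operatorname{cost}_{\rho'_{s_j}}(R'_j)=O_\delta(\varepsilon^p).
$$
Put $Y_j=\|H^{(j-1)}-H^{(j)}\|_{p,\theta_{s_j}}$. Since $\theta_{s_j}\le\theta_{s_{j-1}}$, the triangle and Markov inequalities give $\sum_jY_j^p=O_\delta(\varepsilon^p)$ with probability at least $0.9$.

Keep $H^{(q)}$, which has at most four rectangles. From $H^{(j-1)}-H^{(j)}$, keep the cells of $R_{j-1}\times R'_{j-1}$ whose coefficient has magnitude at least $\theta_{s_j}$. Each kept cell contributes at least
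$$
(s_{j-1}/2)^2\theta_{s_j}^p\ge\lambda/(4b^2)
$$
to $Y_j^p$. So $O_\delta(b^2m)$ rectangles are kept. The error is at most $\sum_jY_j=O_\delta(\varepsilon)$. ∎

### A.4 Avoiding the matrix

**Proof of Theorem 4.5.** Here $\theta_s=\varepsilon/(ms^2)$, and every distance $\rho_s(i,i')$ is at most $n\theta_s\le\varepsilon$. We use independent randomness for each scale, and for rows and columns.

*The random tree.* Fix $s\ge2$ and put $T=\lfloor n/s^2\rfloor+1$. Each test in (3) separates rows $i$ and $i'$ with probability
$$
\gamma=\frac1n\sum_j\min\Big(1,\frac{|A_{ij}-A_{i'j}|}{\theta_s}\Big)=\frac{\rho_s(i,i')}{n\theta_s}.
$$
Let $t(i,i')$ be the first separating test, or $T$ if there is none. For $i\ne i'$, put
$$
u_s(i,i')=5Ln\theta_s/t(i,i').
$$
This is an ultrametric. It is realized on the trie of the strings, with one leaf for each row.

We have $\mathbb E[1/t(i,i')]\le1/T+\gamma\sum_{t<T}1/t$ and $n\theta_s/T\le\varepsilon/m\le\varepsilon/n$. Hence
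$$
\mathbb Eu_s(i,i')\le O(L^2)\rho_s(i,i')+5L\varepsilon/n. \tag{4}
$$
For $\gamma>0$, the event $u_s(i,i')<\rho_s(i,i')$ means that $t(i,i')>5L/\gamma$. This has probability at most $e^{1-5L}\le n^{-4}$. So $u_s$ dominates $\rho_s$ on all pairs, except with probability $n^{-2}$. Any plan of total mass $n$ has $\rho_s$-cost at most $n\varepsilon$. Consequently, even for a plan that depends on the tree,
$$
\mathbb E[\rho_s\text{-cost}]\le\mathbb E[u_s\text{-cost}]+\varepsilon/n. \tag{5}
$$

*The pyramid.* Draw $S_s$ from the trie by Lemma A.1. By (2) and (4),
$$
\mathbb EW_{u_s}(\mu,\mu_s)\le\mathbb E\operatorname{cost}_{u_s}(P_s^*)=O(L^2\varepsilon).
$$
By (5), also $\mathbb EW_{\rho_s}(\mu,\mu_s)=O(L^2\varepsilon)$.

To obtain $\phi_s$, take two copies of each element of $S_s$. Working upward in the trie, match as many of these as possible to elements of $S_{s/2}$ within each subtree. Only the unavoidable surplus crosses each edge, so this matching is optimal for $u_s$.

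An optimal $\rho_{s/2}$-plan from $\mu_{s/2}$ to $\mu$ is independent of $u_s$. Apply (4) to this plan and use $\rho_s\le\rho_{s/2}$. This gives $\mathbb EW_{u_s}(\mu_{s/2},\mu)=O(L^4\varepsilon)$. The triangle inequality and (5) then give $\mathbb Ew_s=O(L^4\varepsilon)$.

The row and column pyramids are fair and independent, so $\mathbb EX=O(L^5\varepsilon)$. Lemma 3.2 and Markov's inequality prove the size and error bounds.

*Work in part (a).* The symbol $h_t(i)$ is nonzero exactly when $\langle Q_i,K_{j_t}\rangle\ge\ln(\theta_s-U_t)$. One threshold search lists these pairs. Their expected number is at most
$$
(T-1)\frac{\|A\|_1}{n\theta_s}\le\frac m\eta .
$$
Process the tests in order, maintaining the partition of the rows by their current prefixes. A test moves only the rows with a nonzero symbol. So the compressed trie is built in time nearly linear in $n$ plus the number of nonzero symbols. Sampling and matching take $\tilde O(n)$ further time.

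Since $A\ge0$, a coefficient in (1) can be kept only if one of its two entries is at least $\theta_s$. Two more searches list such entries in $S_{s/2}\times S'_{s/2}$ and in $S_s\times S'_s$. By fairness and independence, their expected total output is at most
$$
\Big(\frac4{s^2}+\frac1{s^2}\Big)\frac{\|A\|_1}{\theta_s}=\frac{5m}\eta .
$$
Each reported pair gives at most four coefficients to check, in $O(d)$ time each. Summing over scales, and using $m/\eta\ge n$, proves (a).

*Work in part (b).* Skip every test with $\theta_s-U_t>a$, since all its symbols are zero. Evaluate the other tests on all rows. The expected number of entries evaluated is at most
$$
\frac n{s^2}\cdot\frac a{\theta_s}\cdot n=\frac{\kappa m}\eta .
$$
If $\theta_s>a$, no coefficient at this scale is kept. Otherwise check all of them. Their number is $(2n/s)^2=4n^2m\theta_s/\varepsilon\le4\kappa m/\eta$. Since $\kappa\ge1$, the remaining work from part (a) also fits within the stated bound. ∎

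### A.5 Rectangles

We use the following theorem of Austrin, Guruswami and Håstad (2017). Fix $g\ge1$ and put $k=2g+1$. Given a CNF formula with $k$ literals in each clause, it is NP-hard to distinguish two cases: some assignment makes at least $g$ literals true in every clause, or the formula is unsatisfiable.

We may assume that the variables in each clause are distinct. To arrange this, replace every variable by $2k-1$ copies, and every clause by all its versions on distinct copies. The first case is preserved. In the second case, given any assignment to the copies, the majority assignment falsifies an original clause. Enough copies agree with the majority to falsify one version of that clause.

By adding unused variables and repeating clauses, we may also assume that there are $N$ variables and $N$ clauses, with $N$ a sufficiently large power of two.

**Proof of Theorem 5.1.** Let $u=N^c$ for a constant integer $c$, and put $Z=u^k$ and $n=NZ$. Use one coordinate for each literal, so that $d=2N$.

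- For every variable $x$ and every $(a,b)\in[u^{g+1}]\times[u^g]$, create a query with value $a$ at coordinate $x$ and value $b$ at coordinate $\neg x$.
- For every clause $C$ and every $y\in[u]^k$, create a key with value $y_t/Z$ at the $t$-th literal of $C$, for each $t$.

All other coordinates are zero. All logits lie in $[0,1]$.

Consider the $Z\times Z$ submatrix of a variable $x$ and a clause $C$. If $x$ does not occur in $C$, its entries are all 1. If the literal $\ell$ on $x$ occurs in position $t$, its entries are
$$
\exp(Q_{i\ell}\,y_t/Z). \tag{6}
$$
Set $m=N^2Zu^{g+1}$.

*Completeness.* Take an assignment with at least $g$ true literals in every clause. Group the rows by variable, and sort each group by the coordinate of its true literal. Group the columns by clause, and sort each group lexicographically by the coordinates of its false literals. There are at most $g+1$ of these.

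Each group now splits into at most $u^{g+1}$ dyadic intervals on which the sorting coordinates are constant. If $\ell$ is true, then (6) is constant on each such row interval times a single column. If $\ell$ is false, it is constant on a single row times each such column interval. So every submatrix splits into at most $Zu^{g+1}$ constant dyadic rectangles. This proves (i).

*Soundness.* Suppose that the formula is unsatisfiable, and fix any orders. List the $Z$ rows of a variable $x$ in their induced order. Consecutive rows differ at coordinate $x$ or at coordinate $\neg x$. So one of these coordinates changes at least $(Z-1)/2$ times. Declare that literal false. This defines an assignment, and some clause $C$ has only false literals.

List the columns of $C$ in their induced order. Some coordinate $y_t$ changes at least $(Z-1)/k$ times. Consider the submatrix (6) for the literal in position $t$. For a matrix $B$ on these ordered rows and columns, its mixed differences are
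$$
B_{ij}-B_{i+1,j}-B_{i,j+1}+B_{i+1,j+1}.
$$
For $a,y>0$ we have $\partial_a\partial_y\,e^{ay/Z}\ge1/Z$. So whenever both integer coordinates change, the mixed difference of $A$ has magnitude at least $1/Z$. This happens in at least $(Z-1)^2/(2k)$ places.

Entrywise errors of at most $1/(4n)$ change a mixed difference by at most $1/n<1/Z$. All these differences therefore remain nonzero in any such approximation.

A contiguous rectangle restricts to a contiguous rectangle in the induced orders, and its indicator has at most four nonzero mixed differences. The approximation thus needs at least
$$
\frac{(Z-1)^2}{8k}\ \ge\ \frac{Z^2}{32k}\ =\ m\cdot\frac{N^{cg-2}}{32k}
$$
rectangles.

Finally, $n=N^{1+c(2g+1)}$. Choose the constants $g$ and $c$ so that
$$
\frac{cg-2}{1+c(2g+1)}>\frac12-\delta\qquad\text{and}\qquad\frac1{1+c(2g+1)}<\delta .
$$
For large $N$, this gives (ii) and $d\le n^\delta$. The construction has size polynomial in $N$. ∎
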